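# Short Proofs of Identifiability and Consistency in a Locational Demand Model for Bike-Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Yan, Goh and Jaillet estimate where bike-sharing riders come from, in a model with Poisson arrivals, known choice probabilities and finitely many recurring bike patterns. We give short, self-contained proofs of their two main statistical theorems. The first says that the location weights are identifiable if the choice-probability vectors span the whole space, and that the converse holds when bookings can occur and at most one true weight vanishes. The second concerns riders on a line who book the nearest open station within a 1-Lipschitz radius that reaches at least one station. If the relevant station patterns recur, maximum likelihood is strongly consistent for the weight of each location whose distance ranking is tie-free and shared with no other location. In terms of unnormalized arrival rates, the first proof takes one paragraph. In the second, one monotonicity lemma replaces two structural lemmas and an induction with four cases. It also shows that three station patterns suffice for each such weight.

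*Key words:* bike-sharing, locational demand, identifiability, maximum likelihood, monotone choice.

## 1. Introduction

A bike-sharing operator sees which bikes are booked and when. It does not see where the riders started walking, or how many of them gave up because no bike was near. Decisions about where to place bikes depend on this hidden demand, so it matters whether booking records determine it.

Xu et al. (2023) answer this question with two theorems. Their Theorem 1 gives a rank condition for identifiability under an arbitrary known choice model. Their Theorem 2 gives a geometric condition for the consistency of an individual location weight, when riders on a line choose stations by distance. The first is their central general result and the second has the longest proof, so we prove both. Throughout, numbering and comparisons refer to their May 2023 manuscript. We have not had access to the full text of the journal version (Xu et al. 2025), and we know of no other proofs of these theorems.

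Our proofs rest on two observations. First, booking rates are linear in the arrival rates of the individual locations. Identifiability is therefore a question about the kernel of one matrix. The original proof instead computes an expected log-likelihood, eliminates the total arrival rate, takes a long-run limit, applies Gibbs' inequality and analyzes an augmented linear system. None of these steps is needed.

Second, suppose that a block of consecutive stations on the line is closed, and record each rider who gives up as having chosen a fixed point in the gap. If the consideration radius is 1-Lipschitz and always reaches some station, choices are then monotone in the rider's position. Any such pattern that separates two neighboring locations thus separates everyone on the left from everyone on the right. Two of these cuts isolate a location. This replaces Lemmas EC.2 and EC.3 of Xu et al. (2023) and their induction over prefixes of rankings. The passage to the maximum likelihood estimator (MLE) takes one elementary inequality, and we use no result of the original paper.

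Section 2 reviews related work. Section 3 sets up the model and states the results, and Section 4 concludes. Complete proofs are in Appendix A.

## 2. Literature Review

The model and both theorems are due to Xu et al. (2023). Poisson counts with means that are linear in unknown nonnegative intensities form the classical model of emission tomography (Shepp and Vardi 1982, Vardi et al. 1985), and our proof of Theorem 1 consists in recognizing that structure. In shared micromobility, Paul et al. (2023) also work with one arrival rate per location and estimate these rates by an EM algorithm. Rank conditions for mixing weights are familiar when all choice shares are observed; see Kops et al. (2026) for a recent treatment. Our likelihood bound is a Poisson version of the standard Hellinger inequality for maximum likelihood (see van de Geer 1993).

The closest precedents for our proof of Theorem 2 are the single-crossing random utility model of Apesteguia et al. (2017) and the progressive random choice model of Filiz-Ozbay and Masatlioglu (2023). We take from them the idea that, when ordered types make ordered choices, cumulative choice probabilities reveal cumulative type weights. Those models use one order of the alternatives for every menu. In our setting the option of leaving has no fixed place in such an order: if a single station is open, riders on both sides may leave while those in between book. The step we add is to restrict attention to patterns with one closed block and to place the leaving option inside that block.

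## 3. Model and Preliminaries

We first describe the model and write its likelihood in terms of arrival rates. We then state the identifiability and consistency results.

**Generative Process.** Riders arrive in a Poisson stream of unknown rate $\lambda>0$. Each rider independently starts from location $l\in\mathcal L=\{1,\dots,L\}$ with unknown probability $w_l$. She sees one of finitely many *bike patterns* $S_1,\dots,S_K$, where $S_k$ offers a nonempty finite set $\mathcal B_k$ of bikes. She books $b\in\mathcal B_k$ with known probability $p_{l,b,S_k}$ and leaves with the remaining probability. Stars denote true parameter values.

Let $T_k$ be the time spent in pattern $S_k$ during $[0,T]$. As in Xu et al. (2023), we assume that $T_k/T\to\alpha_k>0$ for every $k$, and we call these patterns *recurring*. In the consistency results the pattern may react to past events, such as earlier bookings. The limits are then assumed to hold almost surely.

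**Data and Observations.** The data consist of the pattern at every time, together with the time and bike of every booking. Starting locations are hidden, as are riders who leave.

### 3.1. Model Formulation

Call a pair $c=(k,b)$ with $b\in\mathcal B_k$ a *cell*. Let $N_c$ count the bookings of $b$ under $S_k$, and put $T_c=T_k$. Let $P$ be the matrix with one row $(p_{1,b,S_k},\dots,p_{L,b,S_k})$ for each cell. We use the parameter
$$v=\lambda w\in\mathbb R_+^L\setminus\{0\},$$
from which $\lambda=\mathbf 1^\top v$ and $w=v/\lambda$ are recovered.

Fix a pattern path with all $T_k>0$. By Poisson thinning, the cells receive bookings as independent Poisson processes, and cell $c$ has rate $(Pv)_c$ while its pattern is in force. Hence $Pv$ determines the law of the bookings. Conversely, the law determines $Pv$, because $\mathbb E N_c=T_c(Pv)_c$. Thus
$$v\text{ and }v^*\text{ generate the same law}\iff Pv=Pv^*. \tag{1}$$
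The weights are *identifiable* if every $(\lambda,w)$ that generates the same law as $(\lambda^*,w^*)$ has $w=w^*$.

With the convention $0\log 0=0$, the log-likelihood is
$$\ell(v)=\sum_c\big(N_c\log (Pv)_c-T_c(Pv)_c\big). \tag{2}$$
This is equation (3) of Xu et al. (2023) with the bookings grouped by cell. Let $\hat v$ be any maximizer over $v\ge0$. One exists once all $T_k>0$: as a function of $Pv$, which ranges over a closed cone, (2) is upper semicontinuous and tends to $-\infty$ at infinity. After the first booking we have $\hat v\ne0$, and the MLEs are $\hat\lambda=\mathbf 1^\top\hat v$ and $\hat w=\hat v/\hat\lambda$. Maximizing first over $\lambda$ and then over $w$, as Xu et al. do, gives the same estimators.

### 3.2. Identifiability and Consistency of the Location Weights

We begin with an arbitrary choice model.

**Theorem 1 (Identifiability; Xu et al. 2023, Theorem 1).** *If the rows of $P$ span $\mathbb R^L$, the weights are identifiable. If bookings can occur, that is, $Pw^*\ne0$, and at most one coordinate of $w^*$ is zero, then this spanning condition is also necessary.*

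The condition $Pw^*\ne0$ is implicit in the original proof, which divides by the true long-run booking probability. It cannot be omitted. For $P=(0\ \ 1)$ and $w^*=(1,0)$, the absence of bookings identifies the weights although $P$ has rank one.

The next result turns linear algebra into consistency. It requires no identifiability.

**Proposition 1 (Fitted Rates).** *With probability one, $P\hat v\to Pv^*$ as $T\to\infty$. Consequently $q^\top\hat v\to q^\top v^*$ for every $q$ in the row space of $P$.*

We now turn to the *distance-ranking model on a line*. The stations form a finite set $\mathcal M\subset\mathbb R$. A pattern is the set of *open* stations, meaning those that hold a bike, and bookings are recorded by station. (Stations with a common coordinate can be treated as one by adding their rows of $P$.) Location $m$ has coordinate $x_m$ and consideration radius $r(x_m)$. A rider books a nearest open station if it lies within her radius, and otherwise leaves. Ties are broken with known probabilities, for instance evenly. The original assumptions are:

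* **(A1)** Every location has at least one station within its radius.
* **(A2)** $|r(x)-r(x')|\le|x-x'|$ for all $x,x'$.

A *ranking* of a location is a list of all stations within its radius, in nondecreasing order of distance. This is Definition EC.1 of Xu et al. (2023). A location with ties has several rankings.

**Theorem 2 (Consistency on a Line; Xu et al. 2023, Theorem 2).** *Assume (A1) and (A2). Suppose that location $l$ has exactly one ranking $(s_1,\dots,s_n)$, and that this list is not a ranking of any other location. Suppose also that the nonempty patterns among*
$$A_j=\mathcal M\setminus\{s_1,\dots,s_j\},\qquad j=0,\dots,n,$$
*recur. Then $\hat w_l\to w_l^*$ with probability one. In fact it suffices that $A_0=\mathcal M$ and at most two other $A_j$, determined by the coordinates and radii, recur.*

The original statement assumes that all station patterns recur, and a remark after its proof relaxes this to complements of prefixes of rankings. Theorem 2 covers both versions. Other locations may have ties or share rankings with one another, and any number of true weights may vanish.

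**Example 1 (Monotone Outcomes).** Take $\mathcal M=\{-3,1,7\}$, $r\equiv4$, and locations at $-5,-2,0,2,5$. The location at $0$ has ranking $(1,-3)$. The table gives the station that each rider books, with $0$ standing for leaving.

| Open stations | $x=-5$ | $x=-2$ | $x=0$ | $x=2$ | $x=5$ |
|---|---|---|---|---|---|
| $A_0=\{-3,1,7\}$ | $-3$ | $-3$ | $1$ | $1$ | $7$ |
| $A_1=\{-3,7\}$ | $-3$ | $-3$ | $-3$ | $0$ | $7$ |
| $A_2=\{7\}$ | $0$ | $0$ | $0$ | $0$ | $7$ |

Every row is nondecreasing. The first row jumps just before the location at $0$, and the second jumps just after it. The arrival rate of that location is therefore the booking rate at station $-3$ under $A_1$ minus the same rate under $A_0$.

**Example 2 (Ties).** The ranking of $l$ must differ from *every* ranking of every other location. Take stations at $\pm1$, locations at $-1,0,1$, radius $2$ and even tie-breaking. The middle column of $P$ is the average of the other two, so the weight vectors $(\frac12,0,\frac12)$ and $(0,1,0)$ generate the same law. The theorem would thus be false if the middle location were assigned only one of its two rankings.

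## 4. Concluding Remarks

Both theorems are statements about the row space of the matrix of choice probabilities. Theorem 1 concerns the case where this space is all of $\mathbb R^L$. Theorem 2 holds because, under its hypotheses, the space contains the all-ones vector and the indicators of the locations on either side of $l$. The geometry of the line enters only through the monotonicity lemma in Appendix A and the choice of the two neighbors of $l$.

## Appendix A: Proofs of Technical Results

**Proof of Theorem 1.** If the rows of $P$ span $\mathbb R^L$, then $Pv=Pv^*$ forces $v=v^*$, and (1) gives identifiability. Otherwise take $h\ne0$ with $Ph=0$. If $w^*$ has at most one zero coordinate, we can choose the sign of $h$ so that $h$ is nonnegative there. Then $v=v^*+\delta h\ge0$ for small $\delta>0$. Since $Pv=Pv^*\ne0$, the vector $v$ is a valid parameter, and by (1) it generates the true law. Its weights differ from $w^*$, since otherwise $h$ would be a nonzero multiple of $w^*$ and $Pw^*$ would vanish. $\square$

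**Proof of Proposition 1.** Write $\mu=Pv^*$, $\hat\mu=P\hat v$ and $y_c=N_c/T_c$. For a fixed pattern path, $N_c$ is a Poisson process of rate $\mu_c$ read at time $T_c$. Hence $y_c\to\mu_c$ almost surely. Remark A.1 below gives the same limit for patterns that react to the past.

Put $d_c=\sqrt{\hat\mu_c}-\sqrt{\mu_c}$. If $\mu_c>0$, put $\varepsilon_c=(y_c-\mu_c)/\sqrt{\mu_c}$. The inequality $\log u\le2(\sqrt u-1)$ gives
$$y_c\log\frac{\hat\mu_c}{\mu_c}-(\hat\mu_c-\mu_c)\ \le\ \frac{2y_cd_c}{\sqrt{\mu_c}}-\big(d_c^2+2d_c\sqrt{\mu_c}\big)\ =\ 2\varepsilon_cd_c-d_c^2 .$$
If $\mu_c=0$, put $\varepsilon_c=0$. In that case $N_c=0$ almost surely, so the cell contributes exactly $-T_cd_c^2$ to $\ell(\hat v)-\ell(v^*)$. Summing over cells,
$$0\le\frac{\ell(\hat v)-\ell(v^*)}{T}\le\sum_c\frac{T_c}{T}\big(2\varepsilon_cd_c-d_c^2\big)\le\sum_c\frac{T_c}{T}\Big(2\varepsilon_c^2-\frac{d_c^2}{2}\Big).$$
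Each $\varepsilon_c$ tends to $0$ and each $T_c/T$ has a positive limit. Therefore each $d_c$ tends to $0$. $\square$

**Proof of Theorem 2.** Place the origin at $x_l$. Define a rider's *outcome* to be the coordinate of the station she books, or $0$ if she leaves. Call an outcome *admissible* for a location if some way of breaking ties produces it.

Under $A_0$ nobody leaves, by (A1). For $j\ge1$, the stations closed under $A_j$ are exactly those in $[-|s_j|,|s_j|]$, because the ranking of $l$ has no ties. In particular, the outcome $0$ has only one meaning in each $A_j$.

**Lemma A.1.** *Fix a pattern $A_j$. If $a$ and $a'$ are admissible for locations at $x<x'$ respectively, then $a\le a'$.*

*Proof.* Suppose that $a>a'$, so that at most one of the two riders leaves. If both book, each is at least as close to her own station as to the other's. This gives $x\ge(a+a')/2\ge x'$, a contradiction.

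Suppose that the rider at $x$ leaves and the rider at $x'$ books $a'<0$. By (A1) some station $u$ is within the radius of $x$, and it must be closed. Since $a'$ is open and negative, $a'<u$. By (A2),
$$x-r(x)\le x'-r(x')\le a'<u\le x+r(x).$$
So the open station $a'$ is within the radius of $x$, and that rider would not leave. The remaining case is the mirror image. $\square$

Let $V$ be the row space of $P$. The rows of pattern $A_0$ sum to $\mathbf 1$, so $\mathbf 1\in V$. For any recurring pattern, the vector of leaving probabilities is $\mathbf 1$ minus the sum of that pattern's rows, so it also lies in $V$. Hence, for each recurring $A_j$ and each real $a$,
$$\big(\mathbb P(\text{a rider at location }m\text{ has outcome}>a\text{ under }A_j)\big)_{m\in\mathcal L}\in V. \tag{A.1}$$

Let $\mathbf 1_+$ and $\mathbf 1_-$ be the indicator vectors of the locations with positive and negative coordinates. We claim that $\mathbf 1_+\in V$. This is trivial if $\mathbf 1_+=0$, so let $m$ be a location with the smallest positive coordinate.

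Set $s_{n+1}=0$. Under $A_j$, the only admissible outcome for $l$ is $s_{j+1}$. Suppose that $s_{j+1}$ were also admissible for $m$ under $A_j$ for every $j=0,\dots,n$. Then $s_1,\dots,s_n$ would lie within the radius of $m$ in nondecreasing order of distance, and no other station would lie within that radius. The list would be a ranking of $m$, contrary to hypothesis. So fix $j$ such that $s_{j+1}$ is not admissible for $m$ under $A_j$. This pattern is nonempty, since everyone leaves under the empty pattern, and therefore it recurs.

Apply Lemma A.1 to $A_j$. Every admissible outcome of $m$ is at least $s_{j+1}$, and hence exceeds it. By the lemma and the choice of $m$, the same holds at every location with a positive coordinate. At every other location, all admissible outcomes are at most $s_{j+1}$, by comparison with $l$. The vector (A.1) with $a=s_{j+1}$ is therefore $\mathbf 1_+$, which proves the claim.

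By reflection, $\mathbf 1_-\in V$. No other location lies at $0$, since it would share the ranking of $l$. The $l$th unit vector is thus
$$e_l=\mathbf 1-\mathbf 1_+-\mathbf 1_-\in V.$$
Proposition 1 now gives, with probability one,
$$\hat w_l=\frac{e_l^\top\hat v}{\mathbf 1^\top\hat v}\longrightarrow\frac{e_l^\top v^*}{\mathbf 1^\top v^*}=w_l^*.$$
We used the recurrence only of $A_0$ and of at most one pattern $A_j$ for each side of $l$. $\square$

**Remark A.1 (Patterns That React to the Past).** Let the pattern at time $t$ be determined by the history before $t$, with new arrivals independent of that history. Then $N_c$ is a counting process with compensator $\mu_cT_c$. By the standard martingale property of such processes (see Brémaud 1981), $N_c-\mu_cT_c$ has mean zero and variance $\mu_c\mathbb E T_c\le\lambda^*T$. Chebyshev's inequality and the Borel–Cantelli lemma give $(N_c-\mu_cT_c)/T\to0$ almost surely along $T=i^2$, $i=1,2,\dots$. Since $N_c$ is nondecreasing and $(i+1)^2/i^2\to1$, it follows that $N_c/T\to\alpha_k\mu_c$ along all $T$, where $c=(k,b)$. Hence $y_c\to\mu_c$, and the proofs of Proposition 1 and Theorem 2 apply unchanged.
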